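\documentclass[english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\softO}{O^{\sim}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\vs}{\vec{s}}
\newcommand{\vt}{\vec{t}}
\newcommand{\vu}{\vec{u}}
\newcommand{\vsp}{\vec{s}\,'}
\newcommand{\vtp}{\vec{t}\,'}
\DeclareMathOperator{\cdeg}{cdeg}
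\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Eliminate}{Eliminate}

\begin{document}

\title{The determinant of a polynomial matrix without column bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhou and Labahn proved that the determinant of a nonsingular matrix
$\bF\in\K[x]^{n\times n}$, over any field $\K$, can be computed
deterministically in $\softO(n^{\omega}s)$ field operations. Here $s$ is the
average column or row degree of $\bF$ (taken to be $1$ if it is smaller) and
$\omega$ is the exponent of matrix multiplication. We give a short proof which
quotes only fast multiplication and fast Gaussian elimination over $\K$. It uses
no column bases, no minimality of bases and no unimodular completion. For
$\omega>2$ the resulting bound has no factor logarithmic in $n$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\K$ be a field, let $\bF\in\K[x]^{n\times n}$ be nonsingular, and let $s$ be
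its average column degree or its average row degree. This paper gives a simple
proof of the theorem of Zhou and Labahn \cite{ZL14} that $\det\bF$ can be
computed deterministically in $\softO(n^{\omega}s)$ operations in $\K$. The
notation $\softO$ suppresses logarithmic factors, and $\omega$ is such that two
$n\times n$ matrices over $\K$ can be multiplied in $O(n^{\omega})$ operations.
An average degree below $1$ has to be counted as $1$ in this bound, since
constant matrices have $s=0$.

For matrices of degree $d$, Mulders and Storjohann \cite{MS03} gave a
deterministic algorithm of cost $O(n^3d^2)$. The cost $\softO(n^{\omega}d)$ was
reached by Storjohann \cite{St03} using randomization, and by Giorgi, Jeannerod
and Villard \cite{GJV03} for generic input. The proof in \cite{ZL14}, published
in extended form by Labahn, Neiger and Zhou \cite{LNZ17}, block triangularizes
$\bF$ by a unimodular matrix. One diagonal block comes from a minimal kernel
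basis \cite{ZLS12} and the other from a column basis \cite{ZL13}. The
determinant of the multiplier is then recovered by completing part of it to an
invertible matrix. Much of the difficulty lies in the column basis, which takes
three kernel computations, two of them by a special algorithm built on the order
basis methods of \cite{ZL12}; see \cite[Section 1.4]{NP21}. Neiger and Pernet
\cite{NP21} avoid column bases when $\bF$ is reduced, by means of three recursive
calls and conversions between shifted normal forms. In this way they obtain the
characteristic polynomial in $O(n^{\omega})$ operations for $\omega>2$.

Over a commutative ring, Villard \cite{Vi26} has recently computed the
determinant in $O(n^{\omega})$ ring operations, again for $\omega>2$. Used as a
black box over $\K[x]/(x^{ns+1})$, his algorithm gives $\softO(n^{\omega+1}s)$
for our problem.

Our approach is to allow negative powers of $x$ in the multiplier and to require
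its determinant to be exactly $1$. For a matrix $\bA$ with $m$ rows we consider
transformations
\[
\bA\cdot\begin{bmatrix}\bL&\bN\end{bmatrix}=\begin{bmatrix}\bT&0\end{bmatrix},
\qquad \det\begin{bmatrix}\bL&\bN\end{bmatrix}=1,
\]
with $\bT$ square, and we compute only $\bN$ and $\det\bT$. When $\bA$ is square,
$\det\bT$ is $\det\bA$. The basic step finds a matrix $\bP$ such that $x^{\sigma}$
divides $\bA\bP$ and $\det\bP=x^{m\sigma}$. Dividing the $m$ rows of $\bA\bP$ by
$x^{\sigma}$ cancels this determinant exactly, so no correction factor ever
arises. For a suitable $\sigma$, a degree count shows that fewer than $2m$
columns of $\bA\bP$ are nonzero. We set the zero columns aside and treat the two
halves of the rows in turn.

This alternation between dropping columns and splitting rows is due to Zhou,
Labahn and Storjohann \cite{ZLS12}, who used it to compute minimal kernel bases.
It was later adapted to rank profiles \cite{LNVZ22}, and the absence of a factor
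$\log n$ in its cost was observed in \cite{NP21}. Factors whose determinant is a
power of $x$ also appear in \cite{GSSV12}. Our contribution is to show that this
one recursion, suitably normalized, already yields the determinant, and that
neither its correctness nor its cost depends on any of the matrices being a basis
or being minimal. Thus the outer recursion of \cite{ZL14}, the column bases and
the completion step all disappear. The two subroutines that remain are known, and
we prove in full what we need of them. For $\omega>2$ the cost is $n^{\omega}$
times a quasi-linear function of $s$ alone. To our knowledge, a deterministic
bound of this form was previously available only for reduced or generic matrices
\cite{NP21,GJV03}.

Section 2 describes the two subroutines. Section 3 gives the recursion, proves it
correct and bounds its cost. Section 4 is a brief conclusion.

\section{Preliminaries}

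Logarithms are to base $2$, and $\M(d)=d\log(2d)\log\log(4d)$ for $d\ge1$. We
assume $2<\omega\le 3$; the case $\omega=2$ is covered in
Remark~\ref{rem:last}. We quote only the following two facts, both about
deterministic algorithms over an arbitrary field.
\begin{enumerate}
\item[(F1)] Two matrices over $\K[x]$ with dimensions at most $n$ and degree at
most $d$ can be multiplied in $O(n^{\omega}\M(d))$ operations \cite{CK91}.
\item[(F2)] The reduced row echelon form of a matrix over $\K$ with dimensions at
most $n$ can be computed in $O(n^{\omega})$ operations \cite{KG85},
\cite[Chapter 2]{St00}.
\end{enumerate}

\subsection{Shifted Degrees}

A \emph{shift} is a list $\vs$ of integers, and $\sum\vs$ is the sum of its
entries. Comparing shifts, or adding an integer to a shift, is done entry by
entry. For a polynomial matrix $\bP=[p_{ij}]$ we write
\[
\cdeg_{\vs}\bP\le\vt\qquad\text{when}\qquad
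\deg p_{ij}+s_i\le t_j\ \text{ for all } i,j,
\]
with $\deg 0=-\infty$. We omit the subscript when it is zero, so that
$\cdeg\bP\le\vt$ says that $\vt$ bounds the column degrees of $\bP$. If
$\vs\ge0$, then $\cdeg_{\vs}\bP\le\vt$ implies $\cdeg\bP\le\vt$. Adding the
defining inequalities gives the rule
\begin{equation}\label{eq:compose}
\cdeg_{\vs}\bP\le\vt\ \text{ and }\ \cdeg_{\vt}\bQ\le\vu
\quad\Longrightarrow\quad \cdeg_{\vs}(\bP\bQ)\le\vu .
\end{equation}

The first subroutine multiplies matrices whose degrees are small only on average.
The statement is essentially \cite[Theorem 3.7]{ZLS12}, and the proof uses
partial linearization in the manner of \cite{St06}.

\begin{lem}\label{lem:product}
Let $n,d$ be positive integers, and let $\bA,\bB$ be polynomial matrices with
dimensions at most $n$. Suppose that $\cdeg\bA\le\vs$ and $\cdeg_{\vs}\bB\le\vt$
for nonnegative shifts with $\sum\vs\le nd$ and $\sum\vt\le nd$. Then $\bA\bB$
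can be computed in $O(n^{\omega}\M(d))$ operations.
\end{lem}

\begin{proof}
Write column $j$ of $\bA$ as $\sum_{\ell}\mathbf{a}_{j\ell}\,x^{\ell d}$, with
$0\le\ell\le s_j/d$ and $\deg\mathbf{a}_{j\ell}<d$. This is a factorization
$\bA=\bar{\bA}\bE$, in which $\bar{\bA}$ consists of the vectors
$\mathbf{a}_{j\ell}$. There are at most $n+\sum\vs/d\le 2n$ of them. Row
$(j,\ell)$ of $\bE\bB$ is row $j$ of $\bB$ times $x^{\ell d}$. Hence $\bE\bB$
needs no arithmetic, and $\cdeg(\bE\bB)\le\vt$ because $\ell d\le s_j$. Cutting
its columns in the same way gives $\bE\bB=\bar{\bB}\bE'$. Both $\bar{\bA}$ and
$\bar{\bB}$ have dimensions at most $2n$ and degree less than $d$, so (F1)
applies to $\bar{\bA}\bar{\bB}$. A further $O(n^2d)$ additions give
$\bA\bB=(\bar{\bA}\bar{\bB})\bE'$.
\end{proof}

\subsection{Approximation to a Given Order}

The second subroutine is the order basis method of Beckermann and Labahn
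\cite{BL94}, in the form given by Giorgi, Jeannerod and Villard \cite{GJV03}. We
modify it slightly so that the determinant of the output is fixed in advance. The
output then need not be a basis of all approximants.

\begin{lem}\label{lem:order}
Let $\bA\in\K[x]^{m\times k}$ with $m\le k$, let $\vs\in\Z^k$, and let $\sigma$
be a power of two. In $O(k^{\omega}\M(\sigma)\log(2\sigma))$ operations one can
compute $\bP\in\K[x]^{k\times k}$ of degree at most $\sigma$ and a shift
$\vu\ge\vs$ such that
\[
\bA\bP\equiv0 \bmod x^{\sigma},\qquad \det\bP=x^{m\sigma},\qquad
\cdeg_{\vs}\bP\le\vu,\qquad \textstyle\sum\vu=\sum\vs+m\sigma .
\]
\end{lem}

\begin{proof}
Let $\sigma=1$. We may assume $s_1\le\dots\le s_k$, because renumbering the
columns of $\bA$ permutes the rows and the columns of $\bP$ alike. The reduced
echelon form of $\bA(0)$ gives a set $J$ of at most $m$ pivot columns, and it
expresses every other column of $\bA(0)$ as a combination of pivot columns to its
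left. Subtracting these combinations gives a unit upper triangular matrix
$C\in\K^{k\times k}$ such that the columns of $\bA(0)C$ outside $J$ are zero.
Since $C$ is upper triangular and $\vs$ is sorted, $\cdeg_{\vs}C\le\vs$. Enlarge
$J$ to exactly $m$ indices. For each $j\in J$, multiply column $j$ of $C$ by $x$
and add $1$ to $s_j$. The results are the required $\bP$ and $\vu$, and the cost
is $O(k^{\omega})$ by (F2).

Let $\sigma>1$. Compute $(\bP_1,\vu_1)$ for $\bA$ and $\vs$ at order $\sigma/2$.
Then compute $(\bP_2,\vu)$ for $x^{-\sigma/2}\bA\bP_1 \bmod x^{\sigma/2}$ and
$\vu_1$ at order $\sigma/2$. The product $\bP=\bP_1\bP_2$ has the stated
properties, the shifted degree bound coming from \eqref{eq:compose}. Only
$\bA\bmod x^{\sigma}$ is used, so the cost satisfies
$c(\sigma)\le2c(\sigma/2)+O(k^{\omega}\M(\sigma))$ by (F1). Since
$\M(\sigma)/\sigma$ is nondecreasing, the bound follows.
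\end{proof}

\begin{example}\label{ex:order}
Over $\Z_7$, take $\bA=[\,x+1,\ x^2+1\,]$, $\vs=(1,2)$ and $\sigma=4$. The four
steps of order one produce the shifts $(2,2)$, $(3,2)$, $(3,3)$ and $\vu=(4,3)$,
and
\[
\bP=\begin{bmatrix}x^3+3x^2+4x&-x^2-1\\ 3x&x+1\end{bmatrix},\qquad
\bA\bP=\begin{bmatrix}x^4&0\end{bmatrix},\qquad \det\bP=x^4 .
\]
\end{example}

\section{Recursive Computation}

We now state the problem for rectangular matrices which the recursion solves.
Matrices with no columns are allowed.

\begin{defn}
Let $\bA\in\K[x]^{m\times k}$ with $m\le k$. A pair $(\delta,\bN)$, with
$\delta\in\K[x]$ and $\bN\in\K[x]^{k\times(k-m)}$, \emph{eliminates} $\bA$ if
there is a matrix $\bL\in\K[x,x^{-1}]^{k\times m}$ such that
\[
\det\begin{bmatrix}\bL&\bN\end{bmatrix}=1,\qquad \bA\bN=0,\qquad
\det(\bA\bL)=\delta .
\]
We call $\bL$ a \emph{witness} for the pair.
\end{defn}

Witnesses occur only in proofs and are never computed. If $\bA$ is square, then
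$\bN$ is empty and $\det\bL=1$, so that $\delta=\det\bA$.

\subsection{Splitting the rows}

The rows of $\bA$ can be eliminated one block after another.

\begin{lem}\label{lem:rows}
Let $\bA=\begin{bmatrix}\bA_U\\ \bA_D\end{bmatrix}$. If $(\delta_1,\bN_1)$
eliminates $\bA_U$ and $(\delta_2,\bN_2)$ eliminates $\bA_D\bN_1$, then
$(\delta_1\delta_2,\bN_1\bN_2)$ eliminates $\bA$. Moreover, if $\bA$ has full row
rank and $(\delta_1,\bN_1)$ eliminates $\bA_U$, then $\bA_D\bN_1$ has full row
rank.
\end{lem}

\begin{proof}
Let $\bL_1$ and $\bL_2$ be witnesses. The matrix
$[\bL_1,\ \bN_1\bL_2,\ \bN_1\bN_2]=[\bL_1,\bN_1]\cdot\diag(I,[\bL_2,\bN_2])$ has
determinant $1$, and
\[
\bA\cdot\begin{bmatrix}\bL_1&\bN_1\bL_2&\bN_1\bN_2\end{bmatrix}
=\begin{bmatrix}\bA_U\bL_1&0&0\\ *&\bA_D\bN_1\bL_2&0\end{bmatrix}.
\]
So $[\bL_1,\ \bN_1\bL_2]$ is a witness for $(\delta_1\delta_2,\bN_1\bN_2)$. For
the last claim, $\bA\cdot[\bL_1,\bN_1]$ has full row rank and is block lower
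triangular, with the square block $\bA_U\bL_1$ followed by $\bA_D\bN_1$ on its
diagonal.
\end{proof}

\subsection{Removing columns}

Splitting alone would lead to matrices with few rows and many columns. The next
lemma removes columns while leaving $\delta$ unchanged.

\begin{lem}\label{lem:columns}
Let $\bA$ have $m$ rows, and let $\bP=[\bP_L,\bP_R]$ be a square polynomial
matrix with $\det\bP=x^{m\sigma}$, $\bA\bP_L=x^{\sigma}\bA'$ and $\bA\bP_R=0$. If
$(\delta,\bN')$ eliminates $\bA'$, then $(\delta,[\bP_L\bN',\ \bP_R])$ eliminates
$\bA$.
\end{lem}

\begin{proof}
Let $\bL'$ be a witness for $(\delta,\bN')$ and put $\bL=x^{-\sigma}\bP_L\bL'$.
Then $\bA\bL=\bA'\bL'$ and $\bA\cdot[\bP_L\bN',\ \bP_R]=0$. Since $\bL'$ has $m$
columns, the matrix
\[
\begin{bmatrix}\bL&\bP_L\bN'&\bP_R\end{bmatrix}
=\bP\cdot\diag\bigl([x^{-\sigma}\bL',\ \bN'],\ I\bigr)
\]
has determinant $x^{m\sigma}\cdot x^{-m\sigma}=1$.
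\end{proof}

We apply this to the output $(\bP,\vu)$ of Lemma~\ref{lem:order}. Reorder the
columns of $\bP$, together with the entries of $\vu$, so that the nonzero columns
of $\bA\bP$ come first. If the permutation is odd, negate one column of $\bP$, so
that $\det\bP$ is still $x^{m\sigma}$. Let $q$ be the number of nonzero columns,
split $\bP$ and $\vu$ after position $q$, and set
\begin{equation}\label{eq:split}
\bP=[\bP_L,\bP_R],\qquad \vu=(\vu_L,\vu_R),\qquad
\bA'=x^{-\sigma}\bA\bP_L,\qquad \vsp=\vu_L-\sigma .
\end{equation}
A single count bounds both the width and the degrees of $\bA'$.

\begin{lem}\label{lem:count}
Suppose that $\bA\in\K[x]^{m\times k}$ has rank $m$, that $\cdeg\bA\le\vs$ with
$\vs\ge0$, and that $\sum\vs<m\sigma$. Then $\bA'\in\K[x]^{m\times q}$ has rank
$m$, and
\[
m\le q<2m,\qquad \vsp\ge0,\qquad \cdeg\bA'\le\vsp .
\]
Furthermore
\begin{equation}\label{eq:balance}
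\textstyle\sum\vs=\sum\vsp+(q-m)\sigma+\sum\vu_R ,
\end{equation}
and in particular $\sum\vsp\le\sum\vs$.
\end{lem}

\begin{proof}
Since $\bP$ is nonsingular, $\bA'$ has rank $m$, and so $q\ge m$. By
\eqref{eq:compose} we have $\cdeg(\bA\bP)\le\vu$, whence $\cdeg\bA'\le\vsp$. The
columns of $\bA'$ are nonzero polynomial vectors, so $\vsp\ge0$. Equation
\eqref{eq:balance} is a rewriting of $\sum\vu=\sum\vs+m\sigma$. Every term on its
right is nonnegative, so $\sum\vsp\le\sum\vs$ and
$(q-m)\sigma\le\sum\vs<m\sigma$.
\end{proof}

Algorithm~\ref{alg:elim} puts these steps together. It depends on a power of two
$D$, which is the same in all recursive calls.

\begin{algorithm}[ht]
\caption{$\Eliminate(\bA,\vs)$}
\label{alg:elim}
\begin{algorithmic}[1]
\REQUIRE $\bA\in\K[x]^{m\times k}$ of rank $m$, where $m$ divides $D$ and
$k\le4m$; a shift $\vs\ge0$ with $\cdeg\bA\le\vs$ and $\sum\vs<D$.
\ENSURE $(\delta,\bN,\vt)$ such that $(\delta,\bN)$ eliminates $\bA$,
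$\delta\ne0$, $\vt\ge0$, $\cdeg_{\vs}\bN\le\vt$ and
$\deg\delta+\sum\vt\le\sum\vs$.
\STATE $\sigma:=D/m$; compute $(\bP,\vu)$ from $\bA,\vs,\sigma$ by
Lemma~\ref{lem:order};
\STATE compute $\bA\bP$, and form $\bP_L,\bP_R,\vu_R,\bA',\vsp$ as in
\eqref{eq:split};
\STATE \textbf{if} $m=1$ \textbf{then return} $(\bA',\bP_R,\vu_R)$;
\STATE let $\bA'_U$ and $\bA'_D$ be the first and the last $m/2$ rows of $\bA'$;
\STATE $(\delta_1,\bN_1,\vt_1):=\Eliminate(\bA'_U,\vsp)$;
\STATE $(\delta_2,\bN_2,\vt_2):=\Eliminate(\bA'_D\bN_1,\vt_1)$;
\STATE \textbf{return} $\bigl(\delta_1\delta_2,\ [\bP_L\bN_1\bN_2,\ \bP_R],\
(\vt_2+\sigma,\ \vu_R)\bigr)$;
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:correct}
Algorithm~\ref{alg:elim} is correct.
\end{lem}

\begin{proof}
We use induction on $m$. Lemma~\ref{lem:count} applies because
$\sum\vs<D=m\sigma$. We first find a triple $(\delta,\bN',\vtp)$ which meets the
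output conditions for $(\bA',\vsp)$.

If $m=1$, then $q=1$, so $\bA'$ is a nonzero polynomial of degree at most
$\sum\vsp$. We take $\delta=\bA'$ with $\bN'$ and $\vtp$ empty; the witness
is $1$.

If $m>1$, the call in line 5 is valid, since $\bA'_U$ has full row rank,
$q<4(m/2)$ and $\sum\vsp<D$. The matrix $\bA'_D\bN_1$ has fewer columns still. It
has full row rank by Lemma~\ref{lem:rows}, and its column degrees are bounded by
$\vt_1$ by \eqref{eq:compose}. As $\sum\vt_1\le\sum\vsp<D$, the call in line 6 is
valid too. We take $(\delta,\bN',\vtp)=(\delta_1\delta_2,\bN_1\bN_2,\vt_2)$. Then
$(\delta,\bN')$ eliminates $\bA'$ by Lemma~\ref{lem:rows}, we have
$\cdeg_{\vsp}\bN'\le\vtp$ by \eqref{eq:compose}, and
\[
\textstyle\deg\delta_1+\deg\delta_2+\sum\vt_2\le\deg\delta_1+\sum\vt_1\le\sum\vsp .
\]

In both cases the algorithm returns $\delta$, $\bN=[\bP_L\bN',\ \bP_R]$ and
$\vt=(\vtp+\sigma,\ \vu_R)\ge0$. By Lemma~\ref{lem:columns}, $(\delta,\bN)$
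eliminates $\bA$. Since $\vu_L=\vsp+\sigma$, we have
$\cdeg_{\vu_L}\bN'\le\vtp+\sigma$, and \eqref{eq:compose} gives
$\cdeg_{\vs}\bN\le\vt$. Finally, $\vtp$ has $q-m$ entries, so
\eqref{eq:balance} gives
\[
\textstyle\deg\delta+\sum\vt=\deg\delta+\sum\vtp+(q-m)\sigma+\sum\vu_R\le\sum\vs .
\qedhere
\]
\end{proof}

\begin{example}
Over $\Z_7$, let
\[
\bF=\begin{bmatrix}x+1&x^2+1\\ 2&x\end{bmatrix},\qquad \vs=(1,2),\qquad D=4 .
\]
In the outer call $\bP=x^2I$ and $\bA'=\bF$. The call on the first row has
$\sigma=4$ and finds the matrix $\bP$ of Example~\ref{ex:order}. It returns
$\delta_1=1$, $\bN_1=[-x^2-1,\ x+1]^T$ and $\vt_1=(3)$. The witness is $x^{-4}$
times the first column of that matrix, and is not a polynomial vector. The second
call receives $[\,2,\ x\,]\cdot\bN_1=-x^2+x-2$ and returns it as $\delta_2$. Thus
$\det\bF=\delta_1\delta_2=-x^2+x-2$.
\end{example}

\subsection{Computational cost}

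\begin{thm}\label{thm:main}
Let $\K$ be any field and let $\bF\in\K[x]^{n\times n}$ be nonsingular. Let $s$
be the average column degree or the average row degree of $\bF$, and let $d$ be
the least power of two greater than $s$, with $d\ge1$. For $2<\omega\le3$, the
determinant of $\bF$ can be computed deterministically in
\[
O\bigl(n^{\omega}\M(d)\log(2d)\bigr)\subseteq
\softO\bigl(n^{\omega}\max(s,1)\bigr)
\]
operations in $\K$.
\end{thm}

\begin{proof}
Transposing if necessary, we may assume that $s$ is the average column degree.
Replacing $\bF$ by $\diag(\bF,I)$ makes $n$ a power of two, while at most
doubling it. This changes neither the determinant nor the sum of the column
degrees. Let $\vs$ list the column degrees and put $D=nd$, so that $\sum\vs<D$.
By Lemma~\ref{lem:correct}, the polynomial $\delta$ returned by
$\Eliminate(\bF,\vs)$ is $\det\bF$.

Consider a call with $m$ rows, leaving aside its two recursive calls. All
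dimensions in it are at most $4m$, so line 1 costs
$O(m^{\omega}\M(\sigma)\log(2\sigma))$. The remaining work consists of the
products below. Each is listed with the two shifts for which it satisfies the
degree conditions of Lemma~\ref{lem:product}.
\[
\begin{array}{c|c|c|c|c}
\bA\cdot\bP&\bA'_D\cdot\bN_1&\bN_1\cdot\bN_2&\bP_L\cdot(\bN_1\bN_2)&
\delta_1\cdot\delta_2\\ \hline
\rule{0pt}{2.8ex}\vs,\ \vu&\vsp,\ \vt_1&\vt_1,\ \vt_2&\vu_L,\ \vt_2+\sigma&
\deg\delta_1,\ \deg(\delta_1\delta_2)
\end{array}
\]
All of these shifts are nonnegative with sum less than $2D=2m\sigma$. Hence each
product costs $O(m^{\omega}\M(\sigma))$.

At depth $i$ of the recursion there are $2^i$ calls, with $m=n/2^i$ and
$\sigma=2^id$. Since $\M(2^id)\le2^i(i+1)^2\M(d)$ and
$\log(2^{i+1}d)\le(i+1)\log(2d)$, the total cost is at most a constant times
\[
\sum_{i=0}^{\log n}2^i\Bigl(\frac{n}{2^i}\Bigr)^{\omega}\M(2^id)\log(2^{i+1}d)
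\ \le\ n^{\omega}\M(d)\log(2d)\sum_{i=0}^{\log n}\frac{(i+1)^3}{2^{i(\omega-2)}} .
\]
The last sum is bounded because $\omega>2$, and $d\le2\max(s,1)$.
\end{proof}

\begin{rem}\label{rem:last}
If $\omega=2$ is feasible, then (F2) and the last sum each gain a power of
$\log n$, and nothing else changes. The bound $\softO(n^{\omega}\max(s,1))$
therefore holds in that case as well.
\end{rem}

\begin{rem}
Singular input is detected at the same cost, counting a zero column as having
degree $0$. The rank hypothesis serves only to ensure $q\ge m$ in every call. If
this inequality always holds, the algorithm returns $\det\bF$ and the result is
nonzero. So $\bF$ is singular exactly when some call finds $q<m$, and we may then
stop and return $0$.
\end{rem}

\section{Conclusion}

We have obtained the determinant theorem of \cite{ZL14} from two block matrix
identities and one degree count, together with elementary proofs of two standard
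subroutines. For $\omega>2$, applying Theorem~\ref{thm:main} to $xI-A$ with
$A\in\K^{n\times n}$ gives the characteristic polynomial of $A$ in
$O(n^{\omega})$ operations. This is the main theorem of \cite{NP21}, which thus
has the same short proof.

The triangular form implicit in the recursion is reached over $\K[x,x^{-1}]$, and
we have drawn no conclusion from it about normal forms over $\K[x]$. It would be
interesting to know whether the Hermite form algorithm of \cite{LNZ17} can be
simplified in a similar way.

\end{document}
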